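# OPENNESS AND UNIFORM LIMITS OF DIRECTIONAL PARETO MINIMA IN INFINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A map cannot be linearly open at a limit of Pareto minima of perturbations whose Lipschitz constants tend to zero. We study this principle for uniformly small continuous perturbations. The objective is single-valued and locally Lipschitz, with values in a finite dimensional space ordered by a nontrivial pointed convex cone of codimension $m$. The minima are taken on a common neighborhood, along a convex cone of directions with nonempty interior. Our main result is that every infinite dimensional Banach space carries a Lipschitz, globally linearly open map onto the plane which is a uniform limit of equi-Lipschitz maps without zeros. We deduce that, on an infinite dimensional Asplund space, the Fermat rule with norm convergent residuals holds at all limits of such minima if and only if $m\le1$. On separable superreflexive spaces the rule holds for every $m$, provided that the value of the $m$ equality constraints avoids a $\sigma$-porous set.

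**Key words:** *directional efficiency, openness, Lipschitz quotient, stable value, Fermat rule*

**Mathematics Subject Classification:** *49J53, 46B80, 90C29, 90C46*

## 1 Introduction and Preliminaries

When an optimization problem is approximated, one wants the limits of the approximate solutions to be critical for the original problem. Durea and Strugariu [7] studied this question for Pareto minima. Maxim [13, Theorem 3.9] treated, in finite dimensions, the directional minima introduced in [4]. The mechanism is that linear openness excludes minimality and survives perturbations with a small Lipschitz constant (see [13, Remark 3.10]).

However, smoothing or sampling a nonsmooth objective usually gives only uniform convergence, and the unknown is often a function. Can the objective then be open at a limit of minima? For differentiable objectives with finite dimensional values, Brouwer's theorem rules this out, as in Halkin's multiplier rule [9]. For nonsmooth data, fixed point and variational arguments do not always combine [3], and fixed point results on the stability of openness use extra assumptions such as acyclic fibres [15].

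We answer the question for locally Lipschitz single-valued objectives with finite dimensional values, under the standing assumptions listed below. The answer depends on the codimension $m$ of the ordering cone, which counts the equality constraints.

- If $m\ge2$, then on **every** infinite dimensional Banach space an objective can be globally linearly open and still have a point that is a global minimum of arbitrarily small equi-Lipschitz perturbations (Theorems 3.5 and 3.6).
- If $m\le1$ and the space is Asplund, every uniform limit of minima is strongly critical, in the sense of Definitions 1.1 and 1.2 (Theorem 2.5).
- If the space is separable and superreflexive, the same holds for every $m$ outside a $\sigma$-porous, hence Lebesgue null, set of constraint values. This set does not depend on the perturbations (Theorem 2.5).

Lipschitz maps that are globally linearly open are called Lipschitz quotients. Bates, Johnson, Lindenstrauss, Preiss and Schechtman [1] studied them by affine approximation, a method we borrow in Section 2. Csörnyei [5] constructed one from $\mathbb R^3$ onto $\mathbb R^2$ with a very large zero set. The closest predecessor of Theorem 3.5 known to us is [11], which constructs Lipschitz quotients that factor through metric trees. That construction needs a copy of $\ell_1$ in the domain, so it applies to no Asplund space. Ours works in every infinite dimensional Banach space, including Hilbert space.

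Section 2 contains the positive results, which combine the extremal principle with a Sard type theorem. Section 3 contains the main construction and its consequences.

Throughout, $X$ is a real Banach space with unit sphere $S_X$, and $B(x,r)$ is an open ball. The space $Y$ is Euclidean, and $K\subset Y$ is a closed convex pointed cone with $K\ne\{0\}$ and relative interior $\operatorname{ri}K$. We denote by $P$ the orthogonal projection onto $(\operatorname{span}K)^\perp$, which we identify with $\mathbb R^m$. For instance, $K=\mathbb R^p_+\times\{0\}^m$ describes $p$ objectives and $m$ equality constraints. The set $L\subset S_X$ is closed, and $C:=\operatorname{cone}L$ is convex with nonempty interior. The choice $L=S_X$ gives ordinary Pareto minima. We consider the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in\Omega,$$

where $f:X\to Y$ is locally Lipschitz and $\Omega\subset X$ is nonempty, closed and convex.

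We write $K^+$ and $C^+$ for the positive dual cones, $N$ for the normal cone, and $\widehat D^*$ and $D^*$ for the Fréchet and normal coderivatives [14]. For our $f$, the relation $x^*\in\widehat D^*f(x)(y^*)$ means that

$$\langle y^*,f(x+u)-f(x)\rangle\ge\langle x^*,u\rangle-o(\|u\|).\tag{1.1}$$

It implies $\|x^*\|\le\ell\|y^*\|$ if $f$ is $\ell$-Lipschitz near $x$.

**Definition 1.1.** A point $\bar x\in\Omega$ is a *uniform limit of directional minima* if there are $\rho>0$, continuous maps $f_n\to f$ uniformly on $\Omega\cap B(\bar x,\rho)$, and points $x_n\to\bar x$ in $\Omega$ such that

$$\big[f_n\big(\Omega\cap B(\bar x,\rho)\cap(x_n+C)\big)-f_n(x_n)\big]\cap-K=\{0\}.$$

The common radius is needed: without it, flattening $f$ near $\bar x$ would make every point such a limit.

**Definition 1.2.** A point $\bar x\in\Omega$ is *strongly critical* if there are $x_k\to\bar x$, $x_k'\to\bar x$ with $x_k'\in\Omega$, and

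$$y_k^*\in Y,\qquad z_k^*\in C^+,\qquad x_k^*\in\widehat D^*f(x_k)(y_k^*),\qquad \omega_k^*\in N(\Omega,x_k')$$

such that

$$\|y_k^*\|+\|z_k^*\|=1,\qquad \operatorname{dist}(y_k^*,K^+)\to0,\qquad\|x_k^*+\omega_k^*-z_k^*\|\to0.$$

In an Asplund space, passing to weak* limits gives

$$z^*\in D^*f(\bar x)(y^*)+N(\Omega,\bar x)\quad\text{for some }(y^*,z^*)\in(K^+\times C^+)\setminus\{0\}.\tag{1.2}$$

The pair is nonzero because $\langle z_k^*,c\rangle\ge r\|z_k^*\|$ whenever $B(c,r)\subset C$. In finite dimensions, strong criticality is equivalent to (1.2). In infinite dimensions, strong criticality is the condition that openness rules out.

For a map $h:\Omega\to\mathbb R^m$, a point $x\in\Omega$ and $\alpha>0$, we shall use the condition

$$\limsup_{x'\to x,\ x'\in\Omega}\frac{\langle\mu,h(x')-h(x)\rangle}{\|x'-x\|}\ge\alpha\quad\text{for every unit vector }\mu\in\mathbb R^m.\tag{1.3}$$

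The next lemma is the standard slope criterion for openness (see [10]).

**Lemma 1.3.** *Let $x\in\Omega$. If $h$ is locally Lipschitz and satisfies (1.3) at every point of $\Omega\cap B(x,s)$, then $B(h(x),\alpha s)\subset h(\Omega\cap B(x,s))$.*

*Proof.* Let $\|y-h(x)\|<\alpha's$ with $\alpha'<\alpha$, and put $\varphi=\|h-y\|$. Ekeland's principle gives $p\in\Omega\cap B(x,s)$ minimizing $\varphi+\alpha'\|\cdot-p\|$ on $\Omega$. If $h(p)\ne y$, put $\mu=(y-h(p))/\varphi(p)$. Then

$$\varphi(x')=\varphi(p)-\langle\mu,h(x')-h(p)\rangle+O(\|x'-p\|^2),$$

so (1.3) at $p$ contradicts minimality. □

## 2 Optimality Conditions Based on Stable Values

**Definition 2.1.** Let $h:\Omega\to\mathbb R^m$ be locally Lipschitz.

(i) A vector $e$ is a *stable value* of $h$ on $S\subset\Omega$ if every continuous map on $S$ that is uniformly close enough to $h$ takes the value $e$.

(ii) A point $x\in\Omega$ is *stable* if $h(x)$ is a stable value on every neighborhood of $x$ in $\Omega$. It is *regular* if (1.3) holds, with a single $\alpha>0$, throughout some such neighborhood.

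We call $E\subset\mathbb R^m$ *porous* if there are $\kappa,r_0>0$ such that every ball $B(e,r)$ with $e\in E$ and $r<r_0$ contains a ball of radius $\kappa r$ disjoint from $E$. A countable union of porous sets is *$\sigma$-porous*. Such a union is meager and Lebesgue null.

The next lemma is a version for convex sets of the uniform affine approximation property of [1]. We give the argument because $\Omega$ may have empty interior.

**Lemma 2.2.** *Let $X$ be uniformly smooth, $m\ge1$ and $\varepsilon>0$. There is $\gamma>0$ with the following property. If $x\in\Omega$ and $h:\Omega\cap B(x,r)\to\mathbb R^m$ is 1-Lipschitz, then there are $x'\in\Omega$, $s\ge\gamma r$ and an affine map $a$ such that $B(x',s)\subset B(x,r)$ and $\|h-a\|\le\varepsilon s$ on $\Omega\cap B(x',s)$.*

*Proof.* First let $m=1$. We may assume $r=1$ and $\varepsilon<1/2$. If $\Omega\subset B(x,\varepsilon)$, take $x'=x$, $s=1$ and $a\equiv h(x)$. Otherwise $\Omega$ contains a point at distance exactly $\varepsilon$ from $x$.

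By uniform smoothness there is $\sigma\in(0,1/4)$ such that

$$\|u+z\|\le\|u\|+\langle u^*,z\rangle+\tfrac\varepsilon2\|z\|\quad\text{for }\|z\|\le2\sigma\|u\|,$$

where $u^*$ is the norming functional of $u\neq0$. For $i\ge0$ put $t_i=\varepsilon4^{-i}$, $\Omega_i=\Omega\cap B(x,1-t_i)$ and

$$\lambda_i=\sup\left\{\frac{h(q)-h(p)}{\|q-p\|}:\ p,q\in\Omega_i,\ \|q-p\|\ge t_i\right\}.$$

This is a nondecreasing sequence in $[0,1]$. Hence, with $\eta=\varepsilon\sigma/4$, some $i\le1/\eta$ satisfies $\lambda:=\lambda_{i+1}<\lambda_i+\eta$.

Choose $p,q\in\Omega_i$ with $t:=\|q-p\|\ge t_i$ and $h(q)-h(p)>(\lambda-\eta)t$. By subdividing $[p,q]$ we may assume $t<2t_i$. Put $x'=(p+q)/2$, $u=(q-p)/2$ and $s=\sigma t$. Then $B(x',s)\subset B(x,1-t_{i+1})$. If $x'+z\in\Omega$ and $\|z\|<s$, then $\|u\pm z\|\ge t_{i+1}$, so

$$h(q)-\lambda\|u-z\|\le h(x'+z)\le h(p)+\lambda\|u+z\|.$$

Consequently

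$$|h(x'+z)-h(p)-\lambda t/2-\lambda\langle u^*,z\rangle|\le\eta t+\varepsilon s/2\le\varepsilon s.$$

This proves the scalar case with $\gamma_1(\varepsilon)=\sigma\varepsilon4^{-1/\eta}$.

For $m>1$, use induction. Approximate the first $m-1$ coordinates with tolerance $\frac\varepsilon2\gamma_1(\varepsilon/2)$. Then, inside the resulting ball, approximate the last coordinate with tolerance $\varepsilon/2$. □

**Theorem 2.3.** *Let $X$ be separable and superreflexive, and let $h:\Omega\to\mathbb R^m$ be locally Lipschitz. Then*

$$E_h:=\{h(x):\ x\text{ is regular and not stable}\}$$

*is $\sigma$-porous.*

*Proof.* We may assume that $m\ge1$ and, by Enflo's renorming theorem (see [2]), that $X$ is uniformly smooth. Consider the pairs $(p,\rho)$, with $p$ in a countable dense subset of $\Omega$ and $\rho>0$ rational, such that on $S=\Omega\cap B(p,2\rho)$ the map $h$ is $\ell$-Lipschitz and satisfies (1.3), for some $\ell,\alpha>0$. Let $E_{p,\rho}$ consist of the elements of $h(\Omega\cap B(p,\rho))$ that are not stable values on $S$. These countably many sets cover $E_h$. We show that each is porous.

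Let $e=h(x)\in E_{p,\rho}$ with $x\in\Omega\cap B(p,\rho)$, and let $0<r\le\rho$. Put $\varepsilon=\alpha/(8\sqrt m)$. Lemma 2.2, applied to $h/\ell$, gives $x'\in\Omega$ and $s\ge\gamma r$ such that $B(x',s)\subset B(x,r)$ and $h$ is within $\varepsilon s$ of an affine map on $\Omega\cap B(x',s)$. The constant $\gamma$ does not depend on $x$ or $r$.

Let $u_1,\dots,u_m$ be the standard basis. Lemma 1.3 gives $z_i^\pm\in\Omega\cap B(x',s)$ with $h(z_i^\pm)=h(x')\pm\frac{\alpha s}2u_i$. On $Q=\{b\in\mathbb R^m:\sum|b_i|\le1\}$ define the continuous map

$$\xi(b)=x'+\sum_i\big[b_i^+(z_i^+-x')+b_i^-(z_i^--x')\big],$$

where $b_i^\pm=\max\{\pm b_i,0\}$. Since $\xi(b)$ is a convex combination of $x'$ and the $z_i^\pm$,

$$\big\|h(\xi(b))-h(x')-\tfrac{\alpha s}2b\big\|\le2\varepsilon s.$$

Suppose that $\tilde h$ is continuous, $\|\tilde h-h\|\le\varepsilon s$ on $S$, and $\|e'-h(x')\|\le\varepsilon s$. The map

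$$b\mapsto b-\frac2{\alpha s}\big(\tilde h(\xi(b))-e'\big)$$

has values of norm at most $8\varepsilon/\alpha=m^{-1/2}$, so it sends $Q$ into itself. At a Brouwer fixed point we have $\tilde h(\xi(b))=e'$. Thus $B(h(x'),\varepsilon\gamma r)$ misses $E_{p,\rho}$, and its center is within $\ell r$ of $e$. □

We now recall two results valid in Asplund spaces [14, Theorems 2.20 and 2.33].

- *Approximate extremal principle.* Suppose that finitely many closed sets have a common point, and that arbitrarily small translations make their intersection miss a fixed neighborhood of that point. Then, arbitrarily near the point, the sets have Fréchet normals $p_i^*$ with $\sum\|p_i^*\|=1$ and $\|\sum p_i^*\|$ arbitrarily small.
- *Fuzzy sum rule.* Consider a local minimizer of a finite sum of lower semicontinuous functions, all but one of them locally Lipschitz. Arbitrarily near it, the summands have Fréchet subgradients whose sum has arbitrarily small norm.

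**Lemma 2.4.** *Let $X$ be Asplund, and suppose that $\bar x\in\Omega$ is not strongly critical. Then:*

(i) *every neighborhood of $\bar x$ contains a point $\hat x\in\Omega\cap(\bar x+\operatorname{int}C)$ with $f(\hat x)\in f(\bar x)-\operatorname{ri}K$;*

(ii) *$\bar x$ is regular for $h=Pf|_\Omega$.*

*Proof.* Suppose that (i) fails. Consider the sets

$$\operatorname{Gr}f,\qquad\Omega\times Y,\qquad(\bar x+C)\times(f(\bar x)-K).$$

Translate the last one by $(c,-u)/n$, where $c\in\operatorname{int}C$ and $u\in\operatorname{ri}K$. Their intersection then misses a fixed neighborhood of $(\bar x,f(\bar x))$. The extremal principle gives respective normals

$$(x^*,-y^*),\qquad(\omega^*,0),\qquad(-z^*,k^*),\qquad z^*\in C^+,\ k^*\in K^+,$$

whose norms sum to one, with $\|x^*+\omega^*-z^*\|$ and $\|y^*-k^*\|$ arbitrarily small. Since $\|x^*\|\le\ell\|y^*\|$, the quantity $\|y^*\|+\|z^*\|$ stays bounded away from zero. Dividing by it shows that $\bar x$ is strongly critical, a contradiction.

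Suppose that (ii) fails. There are $p_k\to\bar x$ and unit vectors $\mu_k\in(\operatorname{span}K)^\perp$ such that $p_k$ locally minimizes $\langle-\mu_k,f\rangle+k^{-1}\|\cdot-p_k\|$ on $\Omega$. The fuzzy sum rule gives strong criticality with $y_k^*=-\mu_k\in K^+$ and $z_k^*=0$, again a contradiction. □

**Theorem 2.5.** *Let $\bar x$ be a uniform limit of directional minima, and put $h=Pf|_\Omega$. Assume one of the following:*

(a) *$X$ is Asplund and $m\le1$;*

(b) *$X$ is separable and superreflexive, and $Pf(\bar x)$ lies outside the $\sigma$-porous set $E_h$.*

*Then $\bar x$ is strongly critical. In particular, (1.2) holds.*

*Proof.* In both cases $X$ is Asplund. Suppose that the conclusion fails, and let $\rho,f_n,x_n$ be as in Definition 1.1. By Lemma 2.4, we can choose $\hat x\in B(\bar x,\rho)$ as in part (i) and regular for $h$. Note that $h(\hat x)=h(\bar x)$.

The point $\hat x$ is stable. In case (b) this follows from the definition of $E_h$, and for $m=0$ it is trivial. For $m=1$, every convex neighborhood of $\hat x$ in $\Omega$ contains points where $h>h(\hat x)$ and points where $h<h(\hat x)$, so the intermediate value theorem applies.

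The set $\operatorname{ri}K$ is open in $\operatorname{span}K$, and $f_n(x_n)\to f(\bar x)$. Hence $\hat x$ has a neighborhood $O\subset B(\bar x,\rho)$ in $\Omega$ such that, for all large $n$ and all $x\in O$,

$$x-x_n\in C,\qquad(I-P)\big(f_n(x)-f_n(x_n)\big)\in-\operatorname{ri}K.$$

The maps $Pf_n-Pf_n(x_n)+h(\bar x)$ converge uniformly to $h$ on $O$. By stability, for large $n$ some $x\in O$ satisfies $Pf_n(x)=Pf_n(x_n)$. Then

$$f_n(x)-f_n(x_n)\in-\operatorname{ri}K\subset-K\setminus\{0\},$$

which contradicts the minimality of $x_n$. □

## 3 Failure of the Optimality Conditions Based on Openness

In this section $X$ is any infinite dimensional Banach space. We identify $\mathbb R^2$ with $\mathbb C$, with $\langle a,b\rangle=\operatorname{Re}(\bar ab)$.

Our aim is a Lipschitz quotient $X\to\mathbb C$ that has a continuous argument away from its zeros. Openness requires that one can wind around the origin indefinitely, at every radius. The number of turns must therefore be stored in the variable $x$, at every scale. We first build a map that stores this number and is open in a coarse sense. We then make it open by using four more real variables.

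The Josefson–Nissenzweig theorem [6, Chapter XII] states that $X^*$ contains a weak* null sequence of unit vectors. We need the following standard consequence.

**Lemma 3.1.** *There is a biorthogonal system $(e_n,e_n^*)_{n\ge1}$ in $X\times X^*$ with $\|e_n\|\le6$, $\|e_n^*\|=1$ and $e_n^*\xrightarrow{w^*}0$.*

*Proof.* Let $(\phi_n)$ be normalized and weak* null, and let $W\subset X^*$ be finite dimensional. Then $\liminf\operatorname{dist}(\phi_n,W)\ge1/2$. Indeed, if $w_n\to w$ in $W$ and $\|\phi_n-w_n\|\to a$ along a subsequence, then $\|w\|\le a$ and $1\le a+\|w\|$.

The distance from $\phi_n$ to $W$ is the norm of $\phi_n$ on the common kernel of $W$. We can therefore choose inductively a subsequence $(e_n^*)$ and vectors $a_n$ with $\|a_n\|\le3$ such that

$$e_n^*(a_n)=1,\qquad e_l^*(a_n)=0\ \ (l<n),\qquad|e_l^*(a_n)|\le2^{-l}\ \ (l>n).$$

The matrix $Q=(e_l^*(a_n))_{l,n}$ satisfies $\|Q-I\|\le1/2$ on $\ell_1$. The vectors $e_n=\sum_l(Q^{-1})_{ln}a_l$ have the required properties. □

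Put $r_k=100^{-k}$ for $k\in\mathbb Z$. Let $\mathcal J$ consist of the empty set and the pairs $\{j,j+1\}$, $j\in\mathbb Z$. Partition the positive integers into infinite sets $I(k,J)$, where $k\in\mathbb Z$ and $J\in\mathcal J$. Write $I_k=\bigcup_JI(k,J)$, and $J_n=J$ for $n\in I(k,J)$.

Define $R_k:X\rightrightarrows\mathbb Z$ by declaring that $j\in R_k(x)$ if there is a *witness* $n\in I_k$ such that

$$j\in J_n,\qquad e_n^*(x)\ge3r_k,\qquad e_l^*(x)\le2r_k\ \text{ for all }l\in I_k\text{ with }l>n\text{ and }j\notin J_l.$$

Thus a later coordinate can overwrite what earlier coordinates have stored. We call a map $\Lambda:X\rightrightarrows\mathbb Z$ *$r$-coherent* if

$$\|x-x'\|<r,\quad j\in\Lambda(x),\quad j'\in\Lambda(x')\quad\Longrightarrow\quad|j-j'|\le1.$$

**Lemma 3.2.** (i) *$R_k$ is $r_k$-coherent and is empty on $B(0,3r_k)$.*

(ii) *If $n\in I(k,J)$ and $t\ge0$, then*

$$R_k(x)\cap J\subset R_k(x+te_n)\subset R_k(x)\cup J.$$

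*The maps $R_{k'}$ with $k'\ne k$ are invariant under translations by $\mathbb Re_n$.*

(iii) *For every compact $S\subset X$, $k\in\mathbb Z$ and $J\in\mathcal J$, there is $n\in I(k,J)$ such that, with $v=5r_ke_n$, we have $R_k\equiv J$ on $S+v+B(0,r_k)$.*

*Proof.* (i) Let $n,n'$ witness $j\in R_k(x)$ and $j'\in R_k(x')$, with $|j-j'|\ge2$. Then $n\ne n'$, say $n<n'$, and $j\notin J_{n'}$. Hence $e_{n'}^*(x)\le2r_k$ and $e_{n'}^*(x')\ge3r_k$, so $\|x-x'\|\ge r_k$. The second assertion is clear.

(ii) For $j\in J$, increasing the $n$-th coordinate destroys no witness. For $j\notin J$, it creates none. No other coordinate changes.

(iii) The functionals $e_l^*$ tend to zero uniformly on $S$. Choose $n\in I(k,J)$ such that $|e_l^*|\le r_k$ on $S$ for all $l\ge n$. On $S+v+B(0,r_k)$ we have $e_n^*>3r_k$, and $e_l^*<2r_k$ for $l>n$. Thus $n$ witnesses each $j\in J$, and no $j\notin J$ has a witness. □

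We call the vector $v$ in (iii) a *$(k,J)$-switch for $S$*. Its norm is at most $30r_k$.

Given a 1-Lipschitz function $\delta:X\to[0,\infty)$, put $U=\{\delta>0\}$. The *$d$-length* of a polygonal path in $U$ is $\int ds/\delta$. Let $d(x,x')\in[0,\infty]$ be the infimum of these lengths over paths joining $x$ to $x'$. This is a variant of the quasihyperbolic metric [8]. We use three elementary facts:

- $\log\delta$ is 1-Lipschitz for $d$;
- a path of $d$-length $t$ starting at $x$ has length at most $(e^t-1)\delta(x)$;
- $d(x,x')\le2\|x-x'\|/\delta(x)$ when $\|x-x'\|\le\delta(x)/2$.

**Proposition 3.3.** *There are a 1-Lipschitz function $\delta:X\to[0,\infty)$ with $\delta(0)=0$, a function $\theta:U\to\mathbb R$ and an absolute constant $T\ge1$ such that $w=\log\delta+\mathrm i\theta$ has the following properties.*

(i) *$w$ is 102-Lipschitz for $d$.*

(ii) *For every $x\in U$ and every unit $\lambda\in\mathbb C$, there is $x'\in U$ with $d(x,x')\le T$ and $\langle\lambda,w(x')-w(x)\rangle\ge4$.*

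(iii) *Every $x\notin U$ is the limit of points $x_k\in U$ with $\|x_k-x\|\le68\,\delta(x_k)$.*

*Proof.* **Step 1: the recursion.** We construct maps $\Lambda_k:X\rightrightarrows\mathbb Z$, $k\in\mathbb Z$, such that, with

$$G_k=\{x:\Lambda_k(x)=\emptyset\},\qquad\delta_k=\operatorname{dist}(\cdot,G_k),$$

we have

$$\Lambda_k(x)=\begin{cases}R_k(x)&\text{if }\delta_{k-1}(x)<r_k,\\ R_k(x)\cap\Lambda_{k-1}(x)&\text{if }r_k\le\delta_{k-1}(x)<2r_k,\\ \Lambda_{k-1}(x)&\text{if }2r_k\le\delta_{k-1}(x).\end{cases}\tag{3.1}$$

For $a\in\mathbb Z$, start from $\Lambda^a_a\equiv\emptyset$ and define $\Lambda_k^a$ for $k>a$ by (3.1). Since $\Lambda_k^a\subset\bigcup_{l\le k}R_l$, this map is empty on $B(0,3r_k)$. Formula (3.1) at $x$ uses $\Lambda_{k-1}$ only on $B(x,2r_k)$. Hence, for $b<a\le k$, the maps $\Lambda_k^b$ and $\Lambda_k^a$ agree on the ball about $0$ of radius $3r_a-2\sum_{l>a}r_l>2r_a$. As $a\to-\infty$, they therefore stabilize on bounded sets. The limits $\Lambda_k$ satisfy (3.1), and $0\in G_k$.

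Two further properties hold for $\Lambda_k^a$ by induction, and hence for $\Lambda_k$.

- *Invariance:* $\Lambda_k$, $G_k$ and $\delta_k$ are invariant under $\mathbb Re_n$ whenever $n\in I_l$ and $l>k$.
- *Coherence:* $\Lambda_k$ is $r_k$-coherent. Indeed, at two points at distance less than $r_k$, either both values of $\delta_{k-1}$ are below $2r_k$, or both are at least $r_k$. Use the coherence of $R_k$ in the first case and that of $\Lambda_{k-1}$ in the second.

**Step 2: the functions $\delta$ and $\theta$.** By (3.1), $G_k\subset\{\delta_{k-1}<2r_k\}$. Conversely, if $z\in G_{k-1}$ and $v$ is a $(k,\emptyset)$-switch for $\{z\}$, then $z+v\in G_k$. Therefore

$$\delta_{k-1}-2r_k\le\delta_k\le\delta_{k-1}+30r_k.$$

So $\delta=\lim_{k\to\infty}\delta_k$ exists, is 1-Lipschitz, vanishes at $0$, and satisfies

$$\delta_k-3r_{k+1}\le\delta\le\delta_k+31r_{k+1}.\tag{3.2}$$

If $\delta_k(x)\ge3r_{k+1}$, then $\Lambda_{k+1}(x)=\Lambda_k(x)\ne\emptyset$ and $\delta_{k+1}(x)\ge3r_{k+2}$. Thus, for $x\in U$, the sets $\Lambda_k(x)$ are eventually equal to a nonempty set $\Lambda(x)$. By (3.2), $\Lambda(x)=\Lambda_k(x)$ whenever $\delta(x)\ge34r_{k+1}$.

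Let $x\in U$ and $\|x'-x\|\le\delta(x)/100$. Choose $k$ with $50r_{k+1}\le\delta(x)<50r_k$. Then $\Lambda=\Lambda_k$ at both points, so elements of $\Lambda(x)$ and $\Lambda(x')$ differ by at most one. Cutting paths into pieces of $d$-length at most $1/101$, we obtain

$$|j-j'|\le101\,d(x,x')+1\qquad(x,x'\in U,\ j\in\Lambda(x),\ j'\in\Lambda(x')).$$

Define

$$\theta(x)=\inf\{j'+101\,d(x,x'):\ x'\in U,\ j'\in\Lambda(x')\}.$$

This function is 101-Lipschitz for $d$, and $j-1\le\theta(x)\le j$ for every $j\in\Lambda(x)$. This proves (i).

**Step 3: stations.** By (3.1), the map $\Lambda_k$ is nonempty throughout $B(p,r_k)$ in each of the following situations:

- (A$_k$) $p\in G_{k-1}$, and $R_k$ is nonempty throughout $B(p,r_k)$;
- (B$_k$) for some pair $J$, we have $R_k\equiv J$ and $\Lambda_{k-1}\subset J$ on $B(p,r_k)$.

In either situation $\delta_k(p)\ge r_k$, so $\delta(p)\ge r_k/2$.

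For $J=\{j,j+1\}$, call $x$ a *$(k,J)$-station* if $x\in G_{k-1}$ and $R_k\equiv J$ on $B(x,r_k)$. At such a point, $r_k/2\le\delta(x)\le31r_k$ and $\Lambda(x)=J$. Hence $\theta(x)=j$ and

$$|w(x)-(\log r_k+\mathrm ij)|\le4.\tag{3.3}$$

If $\delta(x)=0$, then (3.2) gives $z\in G_{k-1}$ with $\|z-x\|<4r_k$. Adding a $(k,J)$-switch for $\{z\}$ produces a station within $34r_k$ of $x$. This proves (iii).

**Step 4: moves between stations.** Put $D=13000$. We claim that within $d$-distance $D$ of a $(k,J)$-station $x$ there are stations of each of the types $(k,J\pm1)$ and $(k\pm1,J)$. We use invariance and Lemma 3.2(ii) throughout.

*Type $(k,J')$, where $J'=J\pm1$.* Let $v$ be a $(k,J')$-switch for $\{x\}$. Since $J\cap J'\ne\emptyset$, condition (A$_k$) holds along $[x,x+v]$. The endpoint is a $(k,J')$-station, and the $d$-length is at most 60.

*Type $(k+1,J)$.* Let $v_1$ be a $(k,\emptyset)$-switch for $\{x\}$. Then $x+v_1\in G_k$, and $\Lambda_k=R_k\subset J$ on $B(p,r_k)$ for every $p\in[x,x+v_1]$. Let $v$ be a $(k+1,J)$-switch for this segment. Follow the path

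$$x\to x+v\to x+v+v_1.$$

Condition (A$_k$) holds on its first segment and (B$_{k+1}$) on its second. The endpoint is a $(k+1,J)$-station, and the $d$-length is at most 6060.

*Type $(k-1,J)$.* Since $x\in G_{k-1}$, there is $z\in G_{k-2}$ with $\|z-x\|<2r_{k-1}$. Let $v_1$ be a $(k-1,\emptyset)$-switch for $[x,z]$, and let $v_2$ be a $(k-1,J)$-switch for $\{z+v_1\}$. Consider the path

$$\Gamma:\quad x\to x+v_1\to z+v_1\to z+v_1+v_2.$$

- On the first segment, $\delta_{k-2}$ and $\Lambda_{k-2}$ are constant and $R_{k-1}\subset R_{k-1}(x)$. So this segment lies in $G_{k-1}$.
- On the second, $R_{k-1}=\emptyset$ and $\delta_{k-2}<2r_{k-1}$. So it also lies in $G_{k-1}$.
- Each point $p$ of the third lies in $G_{k-2}$. Since $R_{k-1}$ is empty on $B(z+v_1,r_{k-1})$, we have $\Lambda_{k-1}=R_{k-1}\subset J$ on $B(p,r_{k-1})$.

Let $v$ be a $(k,J)$-switch for $\Gamma$. Follow $[x,x+v]$ and then $\Gamma+v$. Condition (A$_k$) holds on the first three segments of this path and (B$_k$) on the last. The endpoint is a $(k-1,J)$-station. The length is at most $6230r_k$, so the $d$-length is less than $D$.

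**Step 5: reaching a station.** Let $x\in U$, and choose $k$ with $40r_k\le\delta(x)<4000r_k$. By (3.2), $9r_k\le\delta_{k-1}(x)<4003r_k$. Take $z\in G_{k-1}$ with $\|x-z\|<\delta_{k-1}(x)+r_k$, and take $p\in[x,z]$ with $\|p-z\|=5r_k$.

By coherence, some pair $J$ contains all values of $\Lambda_{k-1}$ on $B(z,6r_k)$. Let $v$ be a $(k,J)$-switch for $[p,z]$, and follow

$$x\to p\to p+v\to z+v.$$

On the first two segments $\delta_{k-1}\ge4r_k$, so $\delta\ge r_k$. On the third, (B$_k$) holds. The endpoint is a station, and the $d$-length is at most $2\cdot4034<D$.

Combining Steps 4 and 5 with (i) and (3.3), for any integers $a,b$ we find $x'$ such that

$$d(x,x')\le D(1+|a|+|b|),\qquad|w(x')-w(x)-(a\log100+\mathrm ib)|\le102D+8.$$

Take $|a|=|b|=102D+12$, with the signs of $\operatorname{Re}\lambda$ and $\operatorname{Im}\lambda$ respectively. This gives (ii). □

The next lemma shows that a single-valued argument allows one to remove zeros.

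**Lemma 3.4.** *Let $h:X\to\mathbb C$ be $\ell$-Lipschitz, and suppose that $h=|h|e^{\mathrm i\Theta}$ on $\{h\ne0\}$ with $\Theta$ locally Lipschitz. For every 1-Lipschitz function $\varepsilon:X\to[0,1]$, there is an $(\ell+3)$-Lipschitz map $\tilde h$ such that $|\tilde h-h|\le2\varepsilon$ on $X$ and $\tilde h\ne0$ on $O=\{\varepsilon>0\}$.*

*Proof.* Let $\chi$ be a Lipschitz function equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. The function $\tilde\Theta=\chi(|h|/\varepsilon)\Theta$, taken to be zero where $h=0$, is locally Lipschitz on $O$. Denote its local Lipschitz modulus by $\operatorname{lip}\tilde\Theta$, and put

$$\rho(x)=\inf_{x'\in O}\left\{\|x-x'\|+\frac{\varepsilon(x')}{1+\operatorname{lip}\tilde\Theta(x')}\right\},\qquad x\in O.$$

Then $\rho$ is positive and 1-Lipschitz, with $\rho\le\varepsilon$ and $\rho\operatorname{lip}\tilde\Theta\le1$.

Let $g=\rho e^{\mathrm i\tilde\Theta}$ on $O$ and $g=0$ elsewhere. This map is 2-Lipschitz along segments in $O$. If $[x,x']$ leaves $O$, then $|g(x)|+|g(x')|\le\varepsilon(x)+\varepsilon(x')\le\|x-x'\|$. So $g$ is 2-Lipschitz on $X$.

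Set $\tilde h=(|h|-\varepsilon)^+h/|h|+g$. The first term is $h$ minus its projection onto the disc of radius $\varepsilon$, so it is $(\ell+1)$-Lipschitz and within $\varepsilon$ of $h$. On $O$ we have $\tilde h=\big((|h|-\varepsilon)^++\rho\big)e^{\mathrm i\tilde\Theta}\ne0$. □

We can now prove the main result. The passage from coarse to exact openness uses a sup-convolution, a classical regularization device (see [12]).

**Theorem 3.5.** *For every infinite dimensional Banach space $X$, there are $\ell,\alpha>0$ and an $\ell$-Lipschitz map $h:X\to\mathbb C$ with $h(0)=0$ such that:*

(i) *$B(h(x),\alpha s)\subset h(B(x,s))$ for all $x\in X$ and $s>0$;*

(ii) *$h$ has a locally Lipschitz argument on $\{h\ne0\}$;*

(iii) *$h$ is the uniform limit on $X$ of $(\ell+3)$-Lipschitz maps without zeros.*

*Proof.* Up to an isomorphism, $X=X_0\times\mathbb C^2$ with $X_0$ infinite dimensional. Apply Proposition 3.3 in $X_0$. Let $\mathbb D$ be the closed unit disc, and fix the constants

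$$A=102,\quad A_1=2A^2T^2,\quad\beta=\frac1{4AT^2},\quad\eta=\frac\beta{5A},\quad R=\frac{4A_1+2}{\eta^2},\quad\tau=\frac\beta{2(R+A_1)}.$$

Below, $\kappa$ denotes positive constants depending only on these.

**Step 1: correction by a parameter in $\mathbb D$.** For $x\in U$ and $q\in\mathbb D$, define

$$\psi(x,q)=\sup_{x'\in U}\left\{\langle q,w(x')-w(x)\rangle-\frac{d(x,x')^2}{T^2}\right\},\qquad\Phi(x,q)=w(x)+(R+\psi(x,q))\,q.$$

Only points with $d(x,x')\le AT^2$ matter in the supremum. Hence $0\le\psi\le A^2T^2$, the map $q\mapsto\psi(x,q)q$ is $A_1$-Lipschitz, and

$$|\psi(x,q)-\psi(\tilde x,q)|\le4A\,d(x,\tilde x)\quad\text{if }d(x,\tilde x)\le1.$$

Fix $x\in U$, $q\in\mathbb D$ and a unit $\lambda\in\mathbb C$. We show that $\langle\lambda,\Phi\rangle$ can be increased at a definite rate, by moving either $q$ or $x$.

*Case 1: $|q-\lambda|>\eta$.* Put $q_t=q+t(\lambda-q)$ for $0<t\le1$. Since $1-\langle\lambda,q\rangle\ge|\lambda-q|^2/2$,

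$$\langle\lambda,\Phi(x,q_t)-\Phi(x,q)\rangle\ge(R\eta^2/2-2A_1)\,t=t.\tag{3.4}$$

*Case 2: $|q-\lambda|\le\eta$.* Then $|q|\ge1/2$, and Proposition 3.3(ii), applied to $q/|q|$, gives $\psi(x,q)\ge1$. For $0<t\le\beta/2$, choose $x'$ and a path from $x$ to $x'$, of $d$-length $\sigma$, such that

$$\langle q,w(x')-w(x)\rangle-\sigma^2/T^2\ge\psi(x,q)-t^2.$$

The right side is at least $1/2$, so $\sigma\ge1/(2A)>t$. Let $x_t$ be the point at $d$-length $t$ along this path. Write $\Delta w=w(x_t)-w(x)$ and $\Delta\psi=\psi(x_t,q)-\psi(x,q)$. Using $x'$ in the sup defining $\psi(x_t,q)$, we get

$$\langle q,\Delta w\rangle+\Delta\psi\ge\frac{\sigma^2-(\sigma-t)^2}{T^2}-t^2\ge4\beta t-2t^2\ge3\beta t.$$

Consequently,

$$\begin{aligned}\langle\lambda,\Phi(x_t,q)-\Phi(x,q)\rangle&=\langle q,\Delta w\rangle+\Delta\psi+\langle\lambda-q,\Delta w\rangle+(\langle\lambda,q\rangle-1)\Delta\psi\\&\ge(3\beta-5A\eta)t=2\beta t.\end{aligned}\tag{3.5}$$

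Also, $\|x_t-x\|\le2t\delta(x)$.

**Step 2: producing the parameter at every scale.** Fold $\mathbb C$ onto $[-1,1]^2$ by reflections, and map this square radially onto $\mathbb D$. The resulting map $\varpi:\mathbb C\to\mathbb D$ is Lipschitz. Every point of $\mathbb C$ lies in a closed square that $\varpi$ maps onto $\mathbb D$ by a bi-Lipschitz bijection, with uniform constants.

For $s>0$ and $\zeta=(\zeta_0,\zeta_1)\in\mathbb C^2$, put

$$q(s,\zeta)=\sum_{n\in\mathbb Z}(1-|\tau\log s-n|)^+\,\varpi\big(e^{-n/\tau}\zeta_{n\bmod2}\big)\in\mathbb D.$$

The weights sum to one, and at most two consecutive weights are nonzero. The corresponding terms use different components of $\zeta$, and their scales $e^{n/\tau}$ are within a factor $e^{1/\tau}$ of $s$. Therefore

$$|q(s,\zeta)-q(s',\zeta)|\le2\tau|\log s-\log s'|,\qquad|q(s,\zeta)-q(s,\zeta')|\le\frac\kappa s\|\zeta-\zeta'\|.\tag{3.6}$$

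Given $b\in\mathbb D$ and $t\in[0,1]$, we can move each of the two relevant values of $\varpi$ a fraction $t$ of the way to $b$. This gives $\zeta'$ with

$$q(s,\zeta')=(1-t)q(s,\zeta)+tb,\qquad\|\zeta'-\zeta\|\le\kappa ts.\tag{3.7}$$

**Step 3: the map.** Define

$$W(x,\zeta)=\Phi\big(x,q(\delta(x),\zeta)\big),\qquad h(x,\zeta)=\begin{cases}e^{W(x,\zeta)}&\text{if }x\in U,\\0&\text{if }x\notin U.\end{cases}$$

Since $|W-w|\le R+A_1$, we have

$$\kappa^{-1}\delta(x)\le|h(x,\zeta)|\le\kappa\delta(x).\tag{3.8}$$

By Step 1 and (3.6), the local Lipschitz modulus of $W$ is at most $\kappa/\delta(x)$. Thus $h$ is $\kappa$-Lipschitz along segments in $U\times\mathbb C^2$. For a segment leaving this set, the same estimate between its endpoints follows from (3.8). So $h$ is Lipschitz and $h(0)=0$. The function $\operatorname{Im}W$ gives (ii), and Lemma 3.4 with constant $\varepsilon$ gives (iii).

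**Step 4: openness.** By Lemma 1.3, it suffices to verify (1.3), with a single $\alpha$, at every point $p=(x,\zeta)$. Fix a unit $\mu\in\mathbb C$.

Suppose that $x\in U$. Apply Step 1 with $q=q(\delta(x),\zeta)$ and $\lambda=\mu\overline{h(p)}/|h(p)|$. In Case 1, change $\zeta$ according to (3.7) with $b=\lambda$, and use (3.4). In Case 2, replace $x$ by $x_t$ and keep $\zeta$. By (3.6), the resulting change of $q$ reduces the gain in (3.5) by at most $2\tau(R+A_1)t=\beta t$.

In both cases we obtain, for all small $t>0$, points $p_t$ with

$$\|p_t-p\|\le\kappa t\delta(x),\qquad|W(p_t)-W(p)|\le\kappa t,\qquad\langle\lambda,W(p_t)-W(p)\rangle\ge\beta t.$$

Expanding the exponential gives

$$\langle\mu,h(p_t)-h(p)\rangle\ge|h(p)|\big(\beta t-O(t^2)\big).$$

Together with (3.8), this proves (1.3) at $p$.

Suppose that $x\notin U$, and take $x_k\to x$ from Proposition 3.3(iii). As $q$ runs through the segment $[-\mathrm i,\mathrm i]$, the number $\operatorname{Im}\Phi(x_k,q)$ covers an interval of length at least $2R>2\pi$. By (3.7) with $t=1$, there is $\zeta_k$ such that $\|\zeta_k-\zeta\|\le\kappa\delta(x_k)$ and $h(x_k,\zeta_k)$ is a positive multiple of $\mu$. The points $p_k=(x_k,\zeta_k)$ satisfy

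$$\|p_k-p\|\le\kappa\delta(x_k)\to0,\qquad\langle\mu,h(p_k)-h(p)\rangle\ge\kappa^{-1}\delta(x_k).$$

This proves (1.3) at $p$ and completes the proof. □

We return to the optimization problem, with $K$ and $L$ as in Section 1.

**Theorem 3.6.** *Let $X$ be infinite dimensional, $\Omega=X$ and $m\ge2$. There are a Lipschitz map $f:X\to Y$ with $f(0)=0$, equi-Lipschitz maps $f_n:X\to Y$ and $\alpha>0$ such that:*

(i) *$B(f(x),\alpha s)\subset f\big(B(x,s)\cap(x+C)\big)$ for all $x\in X$ and $s>0$;*

(ii) *$\|f_n(x)-f(x)\|\le n^{-1}\min\{1,\|x\|^2\}$ for all $x\in X$;*

(iii) *$f_n(x)-f_n(0)\notin-K$ for all $x\ne0$.*

*Thus $0$ is a global Pareto minimum of every $f_n$, while $f$ has no strongly critical point.*

*Proof.* Write $Y=Y_0\oplus\mathbb C$ orthogonally, with $K\subset Y_0$. Choose $c\ne0$ and $r>0$ with $\operatorname{cl}B(c,r)\subset C$. Decompose $X=\mathbb Rc\oplus X_1\oplus X_2$ into closed subspaces with $\dim X_1=\dim Y_0$, and identify $X_1$ with $Y_0$. Take $h:X_2\to\mathbb C$ from Theorem 3.5, and put

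$$f(tc+x_1+x_2)=(x_1,h(x_2)).$$

This map is globally linearly open and invariant under translations by $\mathbb Rc$. Any displacement $u$ can be replaced by $u+\|u\|c/r\in C$, which proves (i).

Apply Lemma 3.4 to the second component of $f$, regarded as a map on $X$, with

$$\varepsilon(x)=(2n)^{-1}\min\{1,\|x\|^2\}.$$

Keeping the first component, we obtain equi-Lipschitz maps $f_n$ satisfying (ii). Their second components vanish exactly at $0$, which gives (iii).

Finally, let $x^*\in\widehat D^*f(x)(y^*)$ with $y^*\ne0$, and let $z^*\in C^+$. By (i), for each $t>0$ there is $u\in C$ with $\|u\|\le2t/\alpha$ and $f(x+u)=f(x)-ty^*/\|y^*\|$. Then (1.1) gives

$$-t\|y^*\|\ge\langle x^*-z^*,u\rangle-o(t),$$

so $\|y^*\|\le(2/\alpha)\|x^*-z^*\|$. This is trivially true for $y^*=0$ as well. Moreover, $\|z^*\|\le\|x^*-z^*\|+\ell\|y^*\|$, where $\ell$ is a Lipschitz constant of $f$. These two estimates exclude the sequences in Definition 1.2. □

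Theorems 2.5(a) and 3.6 together give the classification.

**Corollary 3.7.** *Let $X$ be an infinite dimensional Asplund space, and let $K$ and $L$ be as in Section 1. The following are equivalent:*

(i) *for every locally Lipschitz $f:X\to Y$ and every closed convex $\Omega\subset X$, all uniform limits of directional minima are strongly critical;*

(ii) *$\operatorname{span}K$ has codimension at most one in $Y$.*

**Remark 3.8.** (i) Theorem 3.5 cannot hold in a finite dimensional space. There, a Lipschitz quotient lifts Lipschitz curves from any starting point, multiplying their length by at most a constant [1, Lemma 4.4]. Start at a point of $B(0,2/\alpha)$ where $h=1/N$. Lift the segment from $1/N$ to $1$, and also the curve that first makes $N$ turns around the circle of radius $1/N$ and then follows this segment. Both curves have length at most $2\pi+1$. The two endpoints therefore lie in a compact subset of $\{h=1\}$ independent of $N$, while their arguments differ by $2\pi N$. A continuous argument would be bounded on that set.

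(ii) Theorem 3.6 shows that the exceptional set in Theorem 2.5(b) cannot be omitted for any $m\ge2$, even in Hilbert space. It also shows that the hypothesis that the Lipschitz constants of the perturbations tend to zero, used in [13] to exclude openness, cannot be weakened to their boundedness. This remains so when the perturbations tend to zero uniformly and have zero Fréchet derivative at the reference point.

(iii) The negative results concern openness and strong criticality. We do not claim that the weaker condition (1.2) fails in our examples, since functionals bounded away from zero in norm can converge weak* to zero. We also leave open whether Theorem 2.3 holds in all separable Asplund spaces.
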